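\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Real-Time Stochastic Processing Networks with Many Resources:\\
When Largest Total Debt First Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a real-time Stochastic Processing Network, a job holds several resources at
once and is useful only if it completes before its deadline. We study the
continuous-time, preemptive model of Hou and Singh. Jobs arrive at the start of
a frame according to a finite Markov chain, have independent exponential
processing times, and expire when the frame ends. For a special family of
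two-resource systems, Hou and Singh described feasibility by finitely many
linear inequalities and showed that the Largest Total Debt First policy is
feasibility-optimal.

We determine exactly which systems in this model, with any number of resources,
have these two properties. Each property holds if and only if no four tasks that
can generate jobs in the same frame induce a path in the conflict graph. This
covers all two-resource systems and all systems with hierarchical resource
requirements. When such a path exists, then for every frame length and all
processing rates, the feasible region is not a polytope, and no policy that
reschedules only at arrivals and completions is feasibility-optimal. Finally, we
show that Largest Total Debt First always achieves a fraction $1-1/e$ of the
feasible region. This constant is best possible when arrivals of different tasks
may be correlated.
\end{abstract}

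\section{Introduction}\label{sec:intro}

Stochastic Processing Networks (SPNs) \cite{harrison} describe systems in which
one activity may occupy several resources simultaneously. Their classical theory
concerns the stability of queues \cite{dailin}. When jobs have hard deadlines, a
more suitable measure is the \emph{timely-throughput} of a task, the rate at
which its jobs complete on time. For a single resource in slotted time, Hou,
Borkar and Kumar \cite{hbk} and Hou and Kumar \cite{hk} characterized the
feasible timely-throughputs and achieved them with debt-based priority policies.

Hou and Singh \cite{hs} brought this theory to continuous-time SPNs. Their main
results concern two resources, under two restrictions. First, exactly one task
uses resource 1 alone, exactly one uses resource 2 alone, and all others use
both. Second, every task generates a job in every frame. By a reduction to a
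single resource, they expressed feasibility as a linear program and proved that
the \emph{Largest Total Debt First} (LTDF) policy is feasibility-optimal.

Work on more general constraints gives either an implicit optimal policy or a
bound for a simple one. In slotted time, Jaramillo, Srikant and Ying \cite{jsy}
treat arbitrary interference by optimizing, in each frame, over all policies for
that frame. They show that the optimum is greedy when all links conflict. Du and
de Veciana \cite{dv} give an inner bound on the region achieved by
largest-deficit-first priorities in an abstract model. Tsanikidis and Ghaderi
\cite{tg} prove that max-weight scheduling has efficiency ratio exactly $1/2$ in
a slotted model whose deadlines need not be synchronized. D\"utting, Feldman and
Molina \cite{dfm} schedule exponential jobs with a common deadline under general
packing constraints, and obtain a fraction $1-e/e^e$ of the work of a scheduler
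that knows the processing times. To our knowledge, the systems for which LTDF is
optimal, or for which a finite linear description exists, have not been
identified.

In this paper we identify them, in the full model of \cite{hs}: continuous time,
preemption, common frames, Markov arrivals and exponential processing times. Two
tasks \emph{conflict} if they share a resource. We call a system
\emph{$P_4$-free} if no four tasks that can generate jobs in the same frame
induce a path in the conflict graph. Our main result, Theorem~\ref{thm:main},
states that
\[
\text{the system is $P_4$-free}
\iff \text{the feasible region is a polytope}
\iff \text{LTDF is feasibility-optimal}.
\]
Every two-resource system is $P_4$-free, so both restrictions of \cite{hs} can be
dropped. The equivalence holds for each system separately. In particular, no
choice of frame length or processing rates can compensate for an induced path.
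For $P_4$-free systems we also give the inequalities explicitly, along with a
randomized approximate feasibility test that runs in polynomial time.

We then ask how much LTDF can lose in the remaining systems. We prove that its
worst-case efficiency over the model is exactly $1-1/e$. The matching examples
use arrivals that are independent across frames but correlated across tasks.

Several ingredients are known. Section~\ref{sec:general} is a continuous-time
version of the frame-based arguments of \cite{hbk,hk,jsy}, which are closely
related to Blackwell's approachability theorem \cite{blackwell}. The
deterministic Lemma~\ref{lem:greedy} is a scheduling form of the theorem of Bein,
Brucker and Tamir \cite{bbt} that minimum cost flows in series-parallel networks
can be found greedily; see also \cite{hoffman}. The one-frame bound $1-1/e$, and
the pattern of rows and columns in Section~\ref{sec:ratio}, come from the
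analysis of greedy covering \cite{nwf,hp}. The negative results need further
arguments. For the converse, we may not choose the processing rates or the frame
length. For the upper bound $1-1/e$, we may not choose the weights, since they
are the debts that the policy itself produces.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:general}
collects the tools that apply to all systems. Section~\ref{sec:free} solves
$P_4$-free systems. Section~\ref{sec:path} proves the converse and the main
theorem. Section~\ref{sec:ratio} determines the efficiency of LTDF, and
Section~\ref{sec:conclusion} gives our conclusions.

\section{System Model}\label{sec:model}

We use the model of \cite{hs}. There is a finite set $N$ of tasks. A job of task
$n$ holds all resources in a nonempty set $L(n)$ while it is processed, and a
resource serves one job at a time. The \emph{conflict graph} has vertex set $N$
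and joins distinct tasks $n,n'$ when $L(n)\cap L(n')\neq\emptyset$. The sets that
can be processed together are its independent sets. We write $\I(U)$ for the
family of independent subsets of $U$, including the empty set. Every graph is a
conflict graph: take one resource for each edge and a private resource for each
vertex.

Time is continuous and is divided into frames of length $T>0$. At the start of
frame $k$, each task in a set $A(k)\subseteq N$ generates one job, which expires
if it is unfinished at the end of the frame. The set $A(k)$ is a function of the
state $X_k$ of an irreducible finite Markov chain, and $r(S)$ is the stationary
probability that $A(k)=S$. The processing time $t_n$ of a job of task $n$ is
exponential with rate $\lambda_n>0$. Processing times are independent of each
other and of the chain.

A policy may preempt at any time. It may use the clock, the entire past and
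independent randomization, but it learns a processing time only when the job
completes. Let $\F_k$ be the history at the start of frame $k$, including $X_k$.
Let $\gamma_n(k)$ be the time spent on task $n$ in frame $k$, and let $e_n(k)$
indicate that a job of task $n$ completes in that frame.

\begin{definition}
The \emph{timely-throughput} of task $n$ is
$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K e_n(k)$. A policy \emph{fulfills} a
requirement vector $q\geq0$ if, almost surely, the timely-throughput of each task
$n$ is at least $q_n$.
\end{definition}

\begin{definition}
A vector $q$ is \emph{feasible} if some policy fulfills it. The set $Q$ of
feasible vectors is the \emph{feasible region}. A policy, which receives $q$ as
input, is \emph{feasibility-optimal} if it fulfills every $q\in Q$.
\end{definition}

As in \cite{hs}, the \emph{implied work load} of task $n$ is
$w_n=q_n/\lambda_n$, and its \emph{time-based debt} is
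\[
d_n(k)=(k-1)w_n-\sum_{j=1}^{k-1}\gamma_n(j).
\]
For weights $c\in\mathbb{R}^N_{\geq0}$, put $c(I)=\sum_{n\in I}c_n$ and
$m(U)=\max_{I\in\I(U)}c(I)$. A schedule \emph{earns} at rate $c(I)$ while it
processes $I$, so it earns $c\cdot\gamma$ in a frame. It is \emph{greedy} if it
switches finitely often and always earns at rate $m(U)$, where $U$ is the current
set of unfinished jobs. Positive parts of vectors are taken coordinatewise, and
$\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A policy is \emph{event-driven} if it changes the set being processed only at the
start of a frame or when a job completes. \emph{LTDF} is the event-driven policy
that is greedy in frame $k$ for the weights $d(k)^+$. Ties may be broken in any
way.
\end{definition}

\begin{definition}
An \emph{induced $P_4$} consists of four tasks $n_1,n_2,n_3,n_4$ whose
conflicting pairs are exactly $n_1n_2$, $n_2n_3$ and $n_3n_4$. A system is
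\emph{$P_4$-free} if no set $S$ with $r(S)>0$ contains an induced $P_4$.
\end{definition}

Two families are $P_4$-free for every traffic pattern.
\begin{itemize}
\item \emph{All systems with two resources.} The users of one resource conflict
pairwise, so the three edges of an induced $P_4$ need three different resources.
\item \emph{All hierarchical systems}, in which any two sets $L(n)$ are nested or
disjoint. In an induced $P_4$ we would have, say, $L(n_2)\subseteq L(n_3)$, and
then $n_1$ would conflict with $n_3$.
\end{itemize}
With three resources, the requirements $\{1\},\{1,2\},\{2,3\},\{3\}$ form an
induced $P_4$.

\section{Feasibility Conditions and Scheduling Policies for General Systems}
\label{sec:general}

In this section, we reduce feasibility to an optimization problem for one frame.
The method is standard. We include proofs because we need continuous time, Markov
arrivals and the boundary of $Q$.

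Consider a frame with arrival set $S$, and measure time from its start. Let
$U(t)$ be the set of unfinished jobs and $I(t)$ the set being processed. By
memorylessness, almost surely no two jobs complete together, and
\begin{equation}\label{eq:mart}
\one\{n\in S\setminus U(t)\}-\lambda_n\int_0^t\one\{n\in I(u)\}\,du
\end{equation}
is a martingale. In particular,
\begin{equation}\label{eq:work}
E[e_n(k)\mid\F_k]=\lambda_nE[\gamma_n(k)\mid\F_k].
\end{equation}

\begin{lemma}\label{lem:work}
Under any policy, the timely-throughput of task $n$ almost surely equals
\[
\lambda_n\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\gamma_n(k)
=\lambda_n\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[\gamma_n(k)\mid\F_k].
\]
\end{lemma}
\begin{proof}
Apply the strong law for bounded martingale differences to
$e_n(k)-E[e_n(k)\mid\F_k]$ and to $\gamma_n(k)-E[\gamma_n(k)\mid\F_k]$, and use
\eqref{eq:work}.
\end{proof}

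Fix weights $c\geq0$. For $U\subseteq N$, define $V_U(s)=V_U(s;c)$ by $V_U(0)=0$
and
\begin{equation}\label{eq:hjb}
V_U'(s)=\max_{I\in\I(U)}\sum_{n\in I}\phi_{U,n}(s),\qquad
\phi_{U,n}(s)=c_n-\lambda_n\bigl(V_U(s)-V_{U\setminus\{n\}}(s)\bigr).
\end{equation}
This finite system has a globally Lipschitz right side, so it has a unique
continuously differentiable solution. We think of $s$ as the time left in the
frame. The \emph{loss} from choosing $I\in\I(U)$ is
\[
\Delta_U(I,s)=V_U'(s)-\sum_{n\in I}\phi_{U,n}(s)\geq0.
\]

\begin{lemma}\label{lem:loss}
In a frame with arrival set $S$, every policy satisfies
\begin{equation}\label{eq:loss}
V_S(T;c)-E[c\cdot\gamma]=E\int_0^T\Delta_{U(t)}(I(t),T-t)\,dt .
\end{equation}
Hence $V_S(T;c)$ is the maximum of $E[c\cdot\gamma]$ over all policies.
\end{lemma}
\begin{proof}
The process $V_{U(t)}(T-t)$ starts at $V_S(T)$ and ends at $0$. Adding its
continuous change and its jumps, and using \eqref{eq:mart}, we get
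\[
V_S(T)=E\int_0^T\Bigl[V'_{U(t)}+\sum_{n\in I(t)}\lambda_n
\bigl(V_{U(t)}-V_{U(t)\setminus\{n\}}\bigr)\Bigr](T-t)\,dt.
\]
Subtracting $E[c\cdot\gamma]=E\int_0^Tc(I(t))\,dt$ gives \eqref{eq:loss}. The
loss is zero for the policy that always processes the first maximizer in
\eqref{eq:hjb}, in some fixed order.
\end{proof}

The lemma applies with any horizon $s$ in place of $T$. Thus $V_U(s;c)$ is a
maximum of linear functions of $c$ with coefficients in $[0,s]$, and so it is
convex and Lipschitz in $c$. Define
\[
h(c)=\sum_{S\subseteq N}r(S)V_S(T;c).
\]

\begin{theorem}\label{thm:general}
The following hold for every system.
\begin{enumerate}
\item[(i)] A vector $q\geq0$ is feasible if and only if $c\cdot w\leq h(c)$ for
all $c\geq0$. For each $c\geq0$, some feasible $q$ gives equality.
\item[(ii)] Let $0<\alpha\leq1$ and $q\in\alpha Q$. A policy fulfills $q$ if, for
all $k$,
\begin{equation}\label{eq:alpha}
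E[d(k)^+\cdot\gamma(k)\mid\F_k]\geq\alpha V_{A(k)}(T;d(k)^+).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If a policy fulfills $q$, then Lemma~\ref{lem:work} gives, almost surely,
\begin{equation}\label{eq:necessary}
c\cdot w\leq\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[c\cdot\gamma(k)\mid\F_k].
\end{equation}
By Lemma~\ref{lem:loss} and the ergodic theorem, the right side is at most
$h(c)$. If we use the zero-loss policy for $c$ in every frame, the averages of
$\gamma(k)$ converge to a deterministic vector $w$ with $c\cdot w=h(c)$. This
proves necessity and the claim about equality.

Next, suppose that $c\cdot w\leq\alpha h(c)$ for all $c\geq0$ and that
\eqref{eq:alpha} holds. We show that $q$ is fulfilled. This proves (ii). It also
proves sufficiency in (i), since Lemma~\ref{lem:loss} provides a policy that
satisfies \eqref{eq:alpha} with $\alpha=1$.

Put $D_k=d(k)^+$. From $((x+y)^+)^2\leq(x^++y)^2$ we obtain
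\begin{align*}
E\|D_{K+1}\|^2&\leq O(K)+2\sum_{k=1}^KE[D_k\cdot(w-\gamma(k))]\\
&\leq O(K)+2\alpha\sum_S\sum_{k=1}^K
E\bigl[(r(S)-\one\{A(k)=S\})V_S(T;D_k)\bigr].
\end{align*}
Fix $S$ and put $v_k=V_S(T;D_k)$. Then $v_k$ is $\F_k$-measurable, $v_1=0$, and
the increments of $v_k$ are bounded. Poisson's equation for a finite irreducible
chain gives a function $f$ on its states with
\[
r(S)-\one\{A(k)=S\}=E[f(X_k)-f(X_{k+1})\mid\F_k].
\]
The sum over $k$ is therefore the expectation of
\[
\sum_{k=1}^K(f(X_k)-f(X_{k+1}))v_k
=\sum_{k=2}^Kf(X_k)(v_k-v_{k-1})-f(X_{K+1})v_K=O(K).
\]
Thus $E\|D_K\|^2=O(K)$, and $\sum_iE\|D_{i^2}\|^2/i^4<\infty$. It follows that
$D_{i^2}/i^2\to0$ almost surely. Since $D_k$ has bounded increments,
$D_K/K\to0$ almost surely. By Lemma~\ref{lem:work}, $q$ is fulfilled.
\end{proof}

In particular, $Q$ is compact and convex, and lowering a feasible requirement
keeps it feasible.

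\section{A Reduction Method for $P_4$-Free Systems}\label{sec:free}

Theorem~\ref{thm:general} involves infinitely many inequalities and $2^{|N|}$
differential equations. In this section, we remove both difficulties for
$P_4$-free systems.

We use the structure theorem for $P_4$-free graphs, also called cographs
\cite{cls}. If $|S|\geq2$ and $S$ contains no induced $P_4$, then $S$ can be
partitioned into nonempty sets $S_1,S_2$ such that one of the following holds:
\begin{itemize}
\item no task of $S_1$ conflicts with a task of $S_2$ (a \emph{free split});
\item every task of $S_1$ conflicts with every task of $S_2$ (a
\emph{conflicting split}).
\end{itemize}

Fix such splits recursively, and fix the weights $c$ and the processing times
$t_n$. We reduce $S$ to a single \emph{profile}. A profile can be described by an
earning rate $\rho_S(s)$ at time $s\geq0$, or by the time $\tau_S(y)$ for which
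this rate exceeds $y\geq0$. Both are nonincreasing, right-continuous step
functions that eventually vanish, and each determines the other through
\[
\rho_S(s)>y\iff s<\tau_S(y).
\]
We set $\rho_\emptyset=0$ and define
\begin{align}
\rho_{\{n\}}(s)&=c_n\one\{s<t_n\},\label{eq:leaf}\\
\rho_S&=\rho_{S_1}+\rho_{S_2}\quad\text{for a free split},\label{eq:free}\\
\tau_S&=\tau_{S_1}+\tau_{S_2}\quad\text{for a conflicting split}.\label{eq:join}
\end{align}
Finally, let
\[
R_S(s)=\int_0^s\rho_S(u)\,du=\int_0^\infty\min\{s,\tau_S(y)\}\,dy.
\]

\begin{lemma}\label{lem:greedy}
Let $S$ contain no induced $P_4$. No schedule for $S$ earns more than $R_S(s)$ by
time $s$. Every greedy schedule for $S$, continued without a deadline, earns at
rate $\rho_S(s)$ for almost every $s$.
\end{lemma}
\begin{proof}
We use induction on $|S|$. The case $|S|\leq1$ is immediate. For a free split, a
schedule for $S$ is a pair of schedules for $S_1$ and $S_2$ running side by side.
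It is greedy exactly when both are. So both claims follow from \eqref{eq:free}.

For a conflicting split, every independent set lies within one part. Suppose that
a schedule has spent time $s_i$ on $S_i$ by time $s$, so that $s_1+s_2\leq s$.
Removing the remaining time leaves a schedule for $S_i$ of length $s_i$. The
total earned is therefore at most
\[
\int_0^\infty\bigl(\min\{s_1,\tau_{S_1}(y)\}+\min\{s_2,\tau_{S_2}(y)\}\bigr)dy
\leq\int_0^\infty\min\{s,\tau_S(y)\}\,dy=R_S(s).
\]

Now take a greedy schedule. Its rate $m(U(t))$ is nonincreasing, and it becomes
zero when the last job of positive weight completes. Concatenate the periods
before this time that are spent on $S_i$. They form a greedy schedule for $S_i$
that completes all of its jobs of positive weight. By induction, the rate exceeds
$y$ for exactly $\tau_{S_i}(y)$ time units of these periods. Overall, the rate
exceeds $y$ for $\tau_S(y)$ time units. Being nonincreasing, it equals $\rho_S$
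almost everywhere.
\end{proof}

A greedy schedule can be run without knowing the processing times. By
Lemmas~\ref{lem:loss} and~\ref{lem:greedy}, every greedy policy on a set $S$ with
no induced $P_4$ satisfies
\begin{equation}\label{eq:value}
E[c\cdot\gamma]=E[R_S(T)]=V_S(T;c).
\end{equation}
We can now give the feasibility conditions.

\begin{theorem}\label{thm:polytope}
In a $P_4$-free system, $q\geq0$ is feasible if and only if
\begin{equation}\label{eq:conditions}
\sum_{n\in N}\frac{c_nq_n}{\lambda_n}\leq
\sum_{S:\,r(S)>0}r(S)\sum_{y=0}^{c(N)-1}E\bigl[\min\{T,\tau_S(y)\}\bigr]
\end{equation}
for every integer vector $c$ with $0\leq c_n\leq|N|^{|N|/2}$ for all $n$. Here
$\tau_S$ is given by \eqref{eq:leaf}--\eqref{eq:join} with weights $c$. In
particular, $Q$ is a polytope.
\end{theorem}
\begin{proof}
For integer $c$, the rate $\rho_S$ takes integer values that are at most $c(N)$.
So $\tau_S$ is constant on $[y,y+1)$ for each integer $y$, and it vanishes from
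$c(N)$ on. By \eqref{eq:value}, the right side of \eqref{eq:conditions} is
$h(c)$. By Theorem~\ref{thm:general}, it remains to show that the listed
inequalities imply $c\cdot w\leq h(c)$ for all $c\geq0$.

The hyperplanes $c(I)=c(J)$, for distinct $I,J\subseteq N$, cut the nonnegative
orthant into finitely many closed pointed cones. Within one cone, we can choose
for each $U$ a single set in $\I(U)$ that has maximum weight throughout the cone.
So one policy is greedy for all weights in the cone, and $h$ is linear there by
\eqref{eq:value}. It thus suffices to check the extreme rays of these cones.

Each such ray is determined by $|N|-1$ independent homogeneous equations with
coefficients in $\{-1,0,1\}$. By Cramer's rule, it has a generator whose entries
are, up to sign, minors of order $|N|-1$ of the coefficient matrix. By Hadamard's
inequality, these integers are at most $|N|^{|N|/2}$.
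\end{proof}

With one resource, $\tau_S(y)$ is the sum of $t_n$ over the tasks $n\in S$ with
$c_n>y$. The vectors $c\in\{0,1\}^N$ then give the single-resource conditions of
\cite{hs}. With two resources, a conflicting split separates the tasks that use
both, and a free split divides the others by resource.

We turn to the scheduling policy.

\begin{theorem}\label{thm:optimal}
LTDF is feasibility-optimal for every $P_4$-free system.
\end{theorem}
\begin{proof}
The chain is irreducible, so $r(A(k))>0$ for every $k$. By \eqref{eq:value}, LTDF
satisfies \eqref{eq:alpha} with $\alpha=1$.
\end{proof}

The policy is also easy to run. Given the conflict graph, the recursive splits of
$A(k)$ can be found in $O(|N|^2)$ time \cite{cps}. A maximum-weight independent
set then takes $O(|N|)$ operations: take the union at a free split and the
heavier side at a conflicting split. So a frame costs $O(|N|^2)$ operations. This
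leads to an approximate feasibility test that avoids listing
\eqref{eq:conditions}.

\begin{theorem}\label{thm:test}
Suppose we are given a $P_4$-free system with its conflict graph, a sampler for
$r$, a vector $q\in[0,1]^N$, and $\epsilon\in(0,1]$. There is a test that uses
$O(|N|^3/\epsilon^2)$ arithmetic operations and random samples and has the
following properties. It accepts with probability at least $2/3$ if $q\in Q$. It
rejects with probability at least $2/3$ if the Euclidean distance from $q$ to $Q$
exceeds $\epsilon$.
\end{theorem}
\begin{proof}
Simulate $K=\lceil36|N|/\epsilon^2\rceil$ frames with arrival sets drawn
independently from $r$. Put $z_n(k)=\lambda_nd_n(k)^+$, and run frame $k$
greedily for the weights $c_n=\lambda_nz_n(k)$. Accept if and only if
$\|z(K+1)\|\leq\epsilon K/2$.

Let $\xi_n(k)=\lambda_n\gamma_n(k)$, and let $\bar\xi(k)$ be the conditional mean
of $\xi(k)$ given the earlier frames. Since $\gamma_n\leq t_n$, we have
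$E[\xi_n(k)^2]\leq2$. Lemma~\ref{lem:loss} and Theorem~\ref{thm:general} give
$\bar\xi(k)\in Q$, and \eqref{eq:value} gives $z(k)\cdot\bar\xi(k)=h(c)$.

If $q\in Q$, then $z(k)\cdot q=c\cdot w\leq h(c)$. Hence
\[
E\|z(K+1)\|^2\leq\sum_{k=1}^KE\|q-\xi(k)\|^2\leq3|N|K,
\]
and the test rejects with probability at most $12|N|/(\epsilon^2K)\leq1/3$.

For any $q$, put $\bar q=\frac1K\sum_k\bar\xi(k)\in Q$ and
$\chi=\frac1K\sum_k(\xi(k)-\bar\xi(k))$. Then $E\|\chi\|^2\leq2|N|/K$, so
$\|\chi\|>\epsilon/2$ with probability at most $2/9$. Also,
$z(K+1)/K=(q-\bar q-\chi)^+$. If the test accepts and $\|\chi\|\leq\epsilon/2$,
then $\|(q-\bar q)^+\|\leq\epsilon$. In that case the coordinatewise minimum of
$q$ and $\bar q$ is a feasible vector within distance $\epsilon$ of $q$.
\end{proof}

\section{A Converse for Systems with an Induced Path}\label{sec:path}

In this section, the system is not $P_4$-free and is otherwise arbitrary. Number
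the tasks so that $F=\{1,2,3,4\}$ has conflicting pairs $12$, $23$, $34$ only,
and
\[
p=\sum_{S\supseteq F}r(S)>0.
\]
The maximal independent subsets of $F$ are $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$.
For $\epsilon\geq0$, let $c^\epsilon$ equal $(2,1,1,1+\epsilon)$ on $F$ and zero
elsewhere. For these weights the functions $V_{U\cap F}$ solve \eqref{eq:hjb}. By
uniqueness,
\begin{equation}\label{eq:restrict}
V_U=V_{U\cap F},\qquad \Delta_U(I,s)=\Delta_{U\cap F}(I\cap F,s).
\end{equation}

The question is whether job 3 or job 4 should accompany job 1. Job 4 pays
slightly more. However, it can also accompany job 2 later, which job 3 cannot. We
show that the first effect prevails just before the deadline, and that the second
prevails when there is a tie. Call $I\in\I(F)$ \emph{best at $s$} if
$\Delta_F(I,s)=0$.

\begin{lemma}\label{lem:switch}
For $\epsilon=0$, the set $\{1,3\}$ is the only best set at all sufficiently
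small $s>0$. For each fixed $\epsilon>0$, the set $\{1,4\}$ is the only best set
at all sufficiently small $s\geq0$.
\end{lemma}
\begin{proof}
Since $\phi_{U,n}(0)=c_n$, only sets of maximum weight can attain the maximum in
\eqref{eq:hjb} for small $s$. For $U=F$ and $\epsilon>0$, the only such set is
$\{1,4\}$.

Let $\epsilon=0$. From \eqref{eq:hjb}, $V_U(s)=m(U)s+O(s^2)$ for all $U$.
Substituting this back into \eqref{eq:hjb} and integrating gives
\[
V_U(s)=m(U)s-\kappa(U)\frac{s^2}{2}+O(s^3),\qquad
\kappa(U)=\min_{\substack{I\in\I(U)\\c(I)=m(U)}}\ \sum_{n\in I}\lambda_n
\bigl(m(U)-m(U\setminus\{n\})\bigr).
\]
We need three sets $U$, each with $m(U)=3$.
\[
\begin{array}{c|c|l|c}
U&\text{sets of weight }3&m(U\setminus\{n\})&\kappa(U)\\\hline
F&\{1,3\},\{1,4\}&2\text{ for }n=1;\ 3\text{ for }n=3,4&\lambda_1\\
\{1,2,4\}&\{1,4\}&2\text{ for }n=1;\ 2\text{ for }n=4&\lambda_1+\lambda_4\\
\{1,2,3\}&\{1,3\}&1\text{ for }n=1;\ 2\text{ for }n=3&2\lambda_1+\lambda_3
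\end{array}
\]
It follows that
\begin{align*}
\phi_{F,3}(s)-\phi_{F,4}(s)
&=\lambda_4\bigl(V_F(s)-V_{\{1,2,3\}}(s)\bigr)
-\lambda_3\bigl(V_F(s)-V_{\{1,2,4\}}(s)\bigr)\\
&=\bigl(\lambda_4(\lambda_1+\lambda_3)-\lambda_3\lambda_4\bigr)\frac{s^2}2+O(s^3)
=\frac{\lambda_1\lambda_4}{2}s^2+O(s^3).
\end{align*}
This is positive for small $s>0$, whatever the rates are.
\end{proof}

The lemma concerns only the end of a frame. This suffices for every $T$, because
with positive probability no job completes during the frame.

\begin{theorem}\label{thm:converse}
If a system is not $P_4$-free, then $Q$ is not a polytope. Moreover, there are
$q\in Q$ and $\alpha\in(0,1)$ such that no event-driven policy fulfills
$\alpha q$.
\end{theorem}
\begin{proof}
Suppose that $Q$ is a polytope. By Theorem~\ref{thm:general}(i), $h$ is a maximum
of finitely many linear functions. So $h(c^\epsilon)$ is affine in $\epsilon$ on
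some interval $[0,\epsilon_0]$ with $\epsilon_0>0$. By \eqref{eq:restrict}, it is
the sum of the convex function $pV_F(T;c^\epsilon)$ and another convex function.
Therefore $V_F(T;c^\epsilon)$ is also affine on $[0,\epsilon_0]$.

Consider one frame with arrival set $F$, and a policy that is optimal for
$\epsilon=\epsilon_0/2$. Its value $E[c^\epsilon\cdot\gamma]$ is affine in
$\epsilon$, is at most $V_F(T;c^\epsilon)$, and equals it at the midpoint of the
interval. So the same policy is optimal for both $\epsilon=0$ and
$\epsilon=\epsilon_0$.

With positive probability $t_n>T$ for all $n\in F$, and then $U(t)=F$ throughout
the frame. By \eqref{eq:loss}, almost surely on this event, $I(t)$ is best at
$T-t$ for both values of $\epsilon$ and almost every $t$. For $t$ close to $T$,
Lemma~\ref{lem:switch} then requires both $I(t)=\{1,3\}$ and $I(t)=\{1,4\}$. This
is a contradiction.

For the second claim, choose $s_0\in(0,T]$ at which $\{1,3\}$ is the only best
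set for $\epsilon=0$. By continuity in the weights, this remains true for some
$\epsilon>0$. Fix $c=c^\epsilon$. At $s=0$ the only best set is $\{1,4\}$, so no
set is best throughout $[0,T]$. The losses are continuous and nonnegative, and
hence
\[
\delta=\min_{I\in\I(F)}\int_0^T\Delta_F(I,s)\,ds>0.
\]
Put $\Lambda=\sum_{n\in N}\lambda_n$. In a frame with $A(k)\supseteq F$, all
processing times exceed $T$ with probability at least $e^{-\Lambda T}$. On this
event an event-driven policy processes one set for the whole frame. By
\eqref{eq:loss} and \eqref{eq:restrict}, such a policy satisfies
\[
E[c\cdot\gamma(k)\mid\F_k]\leq V_{A(k)}(T;c)
-\delta e^{-\Lambda T}\one\{A(k)\supseteq F\}.
\]
By \eqref{eq:necessary}, every requirement that it fulfills has
$c\cdot w\leq h(c)-p\delta e^{-\Lambda T}$. Now take $q\in Q$ with
$c\cdot w=h(c)$, and take $\alpha$ close enough to $1$.
\end{proof}

Combining the last two sections gives our main result.

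\begin{theorem}\label{thm:main}
Fix any system of Section~\ref{sec:model}, including its frame length, processing
rates and traffic pattern. The following are equivalent.
\begin{enumerate}
\item[(a)] The system is $P_4$-free.
\item[(b)] The feasible region is a polytope.
\item[(c)] LTDF is feasibility-optimal.
\item[(d)] Every feasible vector is fulfilled by some event-driven policy.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:polytope} and~\ref{thm:optimal}, (a) implies (b) and (c).
Since LTDF is event-driven, (c) implies (d). By Theorem~\ref{thm:converse}, each
of (b) and (d) implies (a).
\end{proof}

A projection of a polyhedron is a polyhedron. So if a system is not $P_4$-free,
no finite set of linear inequalities describes $Q$, even with auxiliary
variables. This rules out every exact reduction to a linear program of the kind
used in \cite{hs}.

\section{Efficiency of Largest Total Debt First in General Systems}
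\label{sec:ratio}

In this section, we find the largest fraction of the feasible region that LTDF
achieves in all systems. We start with the guarantee.

\begin{theorem}\label{thm:lower}
In every system, LTDF fulfills every $q\in(1-1/e)Q$.
\end{theorem}
\begin{proof}
Fix the weights and processing times of a frame. Let $R(t)$ be the amount earned
by a greedy schedule up to time $t$, and let $U(t)$ be its set of unfinished
jobs. Let $\gamma^*$ be the service vector of any schedule of length $T$ for the
same jobs. The jobs outside $U(t)$ contribute at most $R(t)$ to
$c\cdot\gamma^*$, since the greedy schedule has processed them fully. The jobs in
$U(t)$ contribute at most $Tm(U(t))$. Thus
\[
c\cdot\gamma^*\leq R(t)+TR'(t)\quad\text{for almost every }t.
\]
Multiplying by $e^{t/T}$ and integrating gives
$R(T)\geq(1-1/e)\,c\cdot\gamma^*$. Let $\gamma^*$ come from an optimal policy for
the frame, and take expectations. This gives \eqref{eq:alpha} with
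$\alpha=1-1/e$, and Theorem~\ref{thm:general} applies.
\end{proof}

To show that the constant is tight, we first construct a frame in which greedy
schedules do badly for all nearly equal weights. We then place it in a system
where the debts remain nearly equal.

Let $\ell\geq3$ be an integer, and put
\[
\theta=\frac{\ell-2}{\ell-1},\qquad a=(\ell-1)^\ell,\qquad M=\ell a,\qquad
\beta=1-\theta^\ell.
\]
The graph $H$ has $M$ vertices, arranged in $\ell$ \emph{rows} of $a$ vertices.
Choose disjoint \emph{columns} $C_1,\dots,C_\ell$, where $C_j$ contains
$a\theta^{j-1}/(\ell-1)$ vertices of each row. These numbers are integers. The
columns cover a fraction $\beta$ of the vertices, and $\beta\to1-1/e$ as
$\ell\to\infty$. Two vertices are adjacent unless they share a row or a column.

Every independent set of $H$ lies in a row or a column. Indeed, two members in
different rows share a column. Any further member is in a different row from one
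of them, so it lies in that column too. After $C_1,\dots,C_{j-1}$ are deleted,
each row has $a\theta^{j-1}<|C_j|$ vertices, and the later columns are smaller
than $C_j$. So $C_j$ is the unique largest independent set that remains.

Replace each vertex by a \emph{group} of $B$ mutually conflicting tasks, each of
rate $B$. Tasks in different groups conflict when their vertices are adjacent.
The total processing time $Z$ of a group has mean $1$ and variance $1/B$. Let
$T=\ell$. Call a vector $c$ \emph{balanced} if its entries are positive and
\[
\max_nc_n\leq\Bigl(1+\frac1{2M}\Bigr)\min_nc_n.
\]
Independent sets have at most $M$ members, so for balanced weights a larger one
is always heavier. A greedy schedule therefore always serves a largest
independent set of unfinished groups.

\begin{lemma}\label{lem:gadget}
Consider a frame in which all $MB$ tasks generate jobs. As $B\to\infty$ with
$\ell$ fixed, the expected time that a greedy policy spends on a group tends to
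$1$ if the group lies in a column, and to $0$ otherwise. The convergence is
uniform over balanced weights and rules for breaking ties.
\end{lemma}
\begin{proof}
Put $\eta=B^{-1/4}$. By Chebyshev's inequality, all group totals lie in
$[1-\eta,1+\eta]$ with probability at least $1-MB^{-1/2}$. Assume that they do.
We compare the greedy schedule with the plan that serves exactly the groups of
$C_j$ during $[j-1,j)$, for each $j$. Let $b_j$ be the amount of time in $[0,j]$
at which they differ, so $b_0=0$.

At time $j-1$, each group in $C_1\cup\dots\cup C_{j-1}$ has at most
$\eta+b_{j-1}$ work left. These groups are therefore served during at most
$M(\eta+b_{j-1})$ further time units. Every other group has received at most
$b_{j-1}$ service, so it cannot finish before time $j-\eta-b_{j-1}$. At any time
in $[j-1,j-\eta-b_{j-1})$ when no group of an earlier column is served, the
greedy schedule must then serve exactly $C_j$. Hence
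\[
b_j\leq b_{j-1}+(M+1)(\eta+b_{j-1}),
\]
and $b_\ell\leq(M+2)^\ell\eta\to0$. All service times are at most $\ell$, so the
claim about expectations follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\alpha\in(1-1/e,1]$, there are a system and a feasible vector $q$ such
that LTDF does not fulfill $\alpha q$, however it breaks ties. The system has
equal processing rates, and its arrival sets are independent and identically
distributed across frames.
\end{theorem}
\begin{proof}
Fix $\ell$ with $\beta<\alpha$, and identify the vertices of $H$ with
$\mathbb{Z}_M$. The system has one group for each point $x\in\mathbb{Z}_M^M$. A
\emph{line} in direction $i\in\{1,\dots,M\}$ is a set of $M$ points that agree in
all coordinates except the $i$th. On such a line, the point $x$ plays the role of
the vertex $i+\sum_jx_j \pmod M$. Each line contains every role once, and each
point takes every role once on the $M$ lines through it.

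Two groups conflict if they lie on a common line and their roles there are
adjacent in $H$. Two points share at most one line, so each line carries a copy
of the construction above. In each frame, independently, no jobs arrive with
probability $1/2$. Otherwise, all tasks on one uniformly random line generate
jobs. Every group is present with the same probability $p_0$, which does not
depend on $B$. Given that a group is present, its role is uniform.

Consider the policy that gives one time unit to each row, and serves the jobs of
each group in a uniformly random order. Its expected service per task and frame
is
\[
w^*=\frac{p_0}{B}E[\min\{1,Z\}]=\frac{p_0}{B}(1-o(1))\qquad(B\to\infty).
\]
So the vector $q$ with all entries $Bw^*$ is feasible. We run LTDF with the
requirement $\alpha q$.

Let $\bar d_x$ be the average debt in group $x$. By the \emph{drift} of a
quantity we mean its expected change in a frame, given the earlier frames. When
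the debts are balanced, Lemma~\ref{lem:gadget} shows that the drift of $\bar d_x$
is $\frac{p_0}{B}(\alpha-\beta+o(1))$, uniformly in $x$ and in the history. Fix
$B$ so large that, for some $\mu>0$, all these drifts lie in
$[\mu,(1+\frac1{4M})\mu]$.

We also need to control the debts within a group. Let $n,n'$ be in the same
group, with $d_n>d_{n'}>0$. They generate jobs together and conflict with the
same other tasks. So LTDF does not serve $n'$ before $n$ completes, and
$e_n\geq e_{n'}$. By \eqref{eq:work}, the expected service of $n$ is at least
that of $n'$. The change of $(d_n-d_{n'})^2$ in a frame is
\[
-2(d_n-d_{n'})(\gamma_n-\gamma_{n'})+(\gamma_n-\gamma_{n'})^2.
\]
Thus $(d_n-d_{n'})^2$ has drift at most $T^2$ whenever the debts are balanced.

For any $K_0$, with positive probability no jobs arrive in the first $K_0$
frames. All debts then equal $d_0=K_0\alpha w^*$. Condition on this event, and
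let $j$ count the frames after it. Let $\zeta$ be the first $j$ at which the
debts are not balanced. For $j\leq\zeta$, write the debt of a task $n$ in group
$x$ as
\[
d_0+\Gamma_x(j)+Y_n(j),\qquad
\mu j\leq\Gamma_x(j)\leq\Bigl(1+\frac1{4M}\Bigr)\mu j,
\]
where $\Gamma_x(j)$ is the sum of the first $j$ drifts of $\bar d_x$. Then $Y_n$
is the sum of $d_n-\bar d_x$ and a martingale with bounded increments. Keep $Y$
constant after $\zeta$. The process $Y$ starts at zero and has bounded
increments. By the preceding paragraph, $E\|Y(j)\|^2=O(j)$. The constants in both
bounds are independent of $K_0$.

Choose $\nu\in(0,1)$ with $1+\frac1{4M}+\nu\leq(1+\frac1{2M})(1-\nu)$. By
Markov's inequality,
\[
P\bigl(\|Y(i^2)\|>\nu\mu i^2/2\bigr)=O(i^{-2}).
\]
Between $i^2$ and $(i+1)^2$, the process $Y$ moves by $O(i)$. So there is an
$i_0$, independent of $K_0$, such that with probability at least $1/2$ we have
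$\|Y(j)\|\leq\nu\mu j$ for all $j\geq i_0^2$. Take $K_0$ so large that
$\|Y(j)\|\leq\nu d_0$ for all $j<i_0^2$.

On this event, for every finite $j\leq\zeta$, all debts lie between
\[
(1-\nu)(d_0+\mu j)\qquad\text{and}\qquad
\Bigl(1+\frac1{4M}+\nu\Bigr)(d_0+\mu j).
\]
They are therefore balanced, which forces $\zeta=\infty$. Thus, with positive
probability, all debts grow linearly. By Lemma~\ref{lem:work}, LTDF does not
fulfill $\alpha q$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined how far the results of Hou and Singh extend within their
continuous-time model with common frames and exponential processing times.
Feasibility has a finite linear description, and LTDF is feasibility-optimal,
exactly for $P_4$-free systems. These include all two-resource systems and all
hierarchical systems. In every other system, a feasibility-optimal policy must
sometimes reschedule when no job has arrived or completed. We have also shown
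that the worst-case efficiency of LTDF is exactly $1-1/e$. Our tight examples use
many resources and correlated arrivals, and we have not determined the best
constant for a fixed number of resources or for independent tasks.

\end{document}
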